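# Calibration When the Inspector Knows All but the Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The forecasts of myopic Bayesian learners almost surely pass a calibration test chosen independently of the game. Near a mixed equilibrium they fail a test chosen with full knowledge of it. We study an inspector who knows each payoff function up to a cost attached to each of the player's own actions. We determine what she can detect at almost every game where beliefs converge to a completely mixed equilibrium. She can reject the forecast unless the game is 2×2. She can do so while checking a positive fraction of periods if and only if there are at least three players or an equilibrium strategy violates an explicit entropy inequality. We also find the exact exponent at which beliefs converge.

JEL classification numbers: C11, C72, D83

## 1 Introduction

In the learning model of Jordan (1991), players know only their own payoffs, update a common prior, and choose myopic best responses. Turdaliev (1999) asks whether the resulting beliefs pass calibration tests, and gives two answers. A test drawn independently of the game is passed almost surely. But at almost every game whose only equilibrium is mixed, an inspector who knows the game can design a test that is failed. She simply computes the play in advance.

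This leaves open what an inspector can do with partial knowledge. Suppose she knows how each player's payoff responds to the opponents' actions, but not what each action costs the player who takes it. She lacks only $k_i-1$ numbers for a player with $k_i$ actions. Those numbers, however, can move a completely mixed equilibrium in any direction. So she has to learn the equilibrium from the play, as everyone else does. Does the rest of her knowledge let her reject the players' forecast?

The answer depends on entropy. For a mixed strategy $\sigma_i$, put

$$\lambda(\sigma_i)=\min_{\pi}\frac{H(\pi\sigma_i)}{|\pi|-1}. \tag{1}$$

Here $\pi$ ranges over partitions of the player's actions into at least two blocks, $\pi\sigma_i$ is the induced distribution on blocks, and $H$ is Shannon entropy with natural logarithms. Call $\sigma_i$ *balanced* if the partition into singletons attains the minimum. Call a rejection *frequent* if the test checks a positive fraction of periods. Our main result, Proposition 4, gives the following classification for almost every game at which beliefs converge to a completely mixed profile.

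| Game | What the inspector can do |
|---|---|
| Two players, two actions each | She cannot reject |
| Two players, more actions, both strategies balanced | She can reject, but not frequently |
| Two players, some strategy unbalanced | She can reject frequently |
| Three or more players | She can reject frequently |

The classification is the same for all priors equivalent to Lebesgue measure. It also does not depend on which Bayesian equilibrium is selected after each history.

For an example, take any completely mixed $\sigma_1,\sigma_2$ on a common action set. Up to scale, let

$$u_1(a,b)=\mathbf 1\{a=b\}/\sigma_2(a),\qquad u_2(a,b)=-\mathbf 1\{a=b\}/\sigma_1(a).$$

Player 1 must use every action in equilibrium, since otherwise player 2 would avoid him and he would deviate. It follows that $\sigma$ is the only equilibrium. It is regular, so nearby games also have a unique equilibrium, close to $\sigma$. The strategy $(y,\frac{1-y}2,\frac{1-y}2)$ with $y\le 1/3$ is balanced exactly when $H(y,1-y)\ge(1-y)\log 2$, that is, when $y$ is at least about $0.227$. Thus frequent rejection is impossible when both players mix near $(\frac14,\frac38,\frac38)$, and possible when one mixes near $(\frac15,\frac25,\frac25)$.

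The main tool is that beliefs approach $\sigma$ with exponent exactly $\min_i\lambda(\sigma_i)$. The closest earlier result is that of Jordan (1992), who proves that convergence to a regular equilibrium is exponential under sufficiently uniform priors. For 2×2 games the exponent comes from the interval splitting familiar in feedback coding (Horstein 1963, Shayevitz and Feder 2011). To our knowledge, the general formula and the classification above are new. Jordan (1993), Nachbar (1997) and Foster and Young (2001) give reasons why rational players may fail to predict one another. Those results compare beliefs with the opponents' true strategies, which our inspector does not know.

We borrow several ideas. The link between calibration and merging is due to Kalai *et al.* (1999), and the link between subexponential likelihood ratios and merging in most periods to Lehrer and Smorodinsky (1996). Our potential function combines information at all scales. It is related in spirit to the multiscale entropy of Hochman (2014) and to the potentials used for contextual search by Paes Leme and Schneider (2018).

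Section 2 sets out the model and the tools, Section 3 proves the results, and Section 4 discusses them. Two lemmas are proved in the appendices.

## 2 Preliminaries

There are $n\ge2$ players. Player $i$ has an action set $S_i$ with $k_i=d_i+1\ge2$ elements, and $S=\prod_i S_i$. His payoff function, or *type*, lies in the closed unit ball $U\subset\mathbb R^S$. The set of games is $G=U^n$, with normalized Lebesgue measure $m$. Profiles of mixed strategies are identified with product distributions on $S$.

**Definition 2.1** *Let $e$ assign a profile $e_t(h^t)$ to each finite history $h^t\in S^t$. An infinite history is a best-response history for $g$ if, for every $t$, each player's action in period $t+1$ is optimal in $g$ against $e_t(h^t)$. We call $e$ a sophisticated Bayesian learning process (SBLP) if there is a probability $\phi$ on $G\times S^\infty$ such that:*

- *the marginal $\phi_G$ is a product across players;*
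- *the history is $\phi$-almost surely a best-response history for the game;*
- *$e_t(h^t)$ is the conditional law of the next play given $h^t$.*

We fix an SBLP and assume, as in Turdaliev's Proposition 3, that $\phi_G$ and $m$ are mutually absolutely continuous. Probabilities refer to $m$ unless we say otherwise.

**Theorem 1** (Jordan 1991, 1997) *Almost every game has exactly one best-response history. For almost every game, all cluster points of the beliefs along that history are Nash equilibria.*

The history is therefore a random variable on $G$. Write $p_t=e_t(h^t)$ for the forecast, $a_t\in S$ for the play that follows it, and $\mathcal F_t$ for the σ-algebra generated by $h^t$. Under $\phi_G$, the law of $a_t$ given $\mathcal F_t$ is $p_t$.

Let $G_e^{CM}$ be the set of games at which $p_t$ converges to a completely mixed profile $\sigma=\sigma(g)$. By Theorem 1, it contains almost every game whose only equilibrium is completely mixed.

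Let $E_i=\{y\in\mathbb R^{S_i}:\sum_a y_a=0\}$. We also view $E_i$ as a subspace of $\mathbb R^S$, consisting of functions of player $i$'s own action. Write $u_i=v_i+c_i$ with $c_i\in E_i$ and $v_i\perp E_i$. The vector $c_i$ describes the action costs, normalized to sum to zero. The inspector knows $v=(v_i)_i$.

**Definition 2.2** *A calibration test specifies, as functions of $h^t$, a number $C_t\in\{0,1\}$ and an event $D_t\subset S$. An inspector is a family of tests depending measurably on $v$. She rejects at $g$ if $\sum_t C_t=\infty$ and*

$$\zeta_t=\frac{\sum_{s<t}C_s\,[\mathbf 1\{a_s\in D_s\}-p_s(D_s)]}{\sum_{s<t}C_s} \tag{2}$$

*does not tend to zero. She rejects frequently if also $\liminf_t t^{-1}\sum_{s<t}C_s>0$.*

We need two classical results.

**Theorem 2** (Dawid 1982) *Let $\mu$ be a probability on $G$ and $(\mathcal H_t)$ a filtration. Suppose $C_t,D_t$ are $\mathcal H_t$-measurable and $a_t$ is $\mathcal H_{t+1}$-measurable. Replace $p_s$ in (2) by the $\mu$-law of $a_s$ given $\mathcal H_s$. The resulting ratio tends to zero $\mu$-almost surely on $\{\sum_t C_t=\infty\}$.*

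**Theorem 3** (Blackwell and Dubins 1962) *If $\mu\ll\phi_G$, the difference between $p_t$ and the $\mu$-law of $a_t$ given $\mathcal F_t$ tends to zero $\mu$-almost surely.*

Let $x_i(u,p)\in E_i$ be the vector of expected payoffs $(u(a,p_{-i}))_{a\in S_i}$ minus its mean. It is linear in $u$, and $x_i(u+c,p)=x_i(u,p)+c$ for $c\in E_i$. Put $x(g,p)=(x_i(u_i,p))_i$. A completely mixed $\sigma$ is an equilibrium exactly when $x(g,\sigma)=0$. It is *regular* if the derivative of $x(g,\cdot)$ at $\sigma$ is invertible. For $n=2$ regularity forces $k_1=k_2$.

**Lemma 1** *For almost every $g\in G_e^{CM}$, the empirical distribution of plays tends to $\sigma$, the profile $\sigma$ is a regular equilibrium, and the numbers $\Lambda_i=H(\sigma_i)/d_i$ are distinct.*

*Proof.* The first claim follows from Theorem 2. Each action is then played infinitely often, so it is optimal against $\sigma$.

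The rest is the argument of Harsanyi (1973). For fixed $v$, the costs that make $\sigma$ an equilibrium are $c=-x(v,\sigma)$. This is a smooth map between spaces of equal dimension. Its critical values form a null set by Sard's theorem. It also sends the null set of profiles with $\Lambda_i=\Lambda_j$, $i\ne j$, to a null set. Now integrate over $v$. ■

Let $P_{it}=P_i(h^t)$ be the set of types in $U$ for which all of player $i$'s actions in $h^t$ were optimal. Almost surely it is a convex body. Put

$$Q_{it}=P_{it}\cap(u_i+E_i).$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $v$. Given $\mathcal F_t$, the types are independent and uniform on the sets $P_{it}$. Given $\mathcal G_t$, they are independent and uniform on the sets $Q_{it}$. The law of $a_t$ given $\mathcal G_t$ is thus a profile $\rho_t$, the *inspector's forecast*. Define

$$\Delta_t=\max_{D\subset S}\,[\rho_t(D)-p_t(D)],\qquad \bar\Delta_t=\frac1t\sum_{s<t}\Delta_s .$$

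Volumes of sections are taken in the dimension of the section. The *width* of a function on a set is its maximum minus its minimum. The letter $K$ denotes positive constants that may change from line to line.

**Lemma 2** *Let $u$ be uniform on a convex body $P\subset\mathbb R^l$.*

*(a) If a linear function $f$ has width $w>0$ on $P$, the density of $f(u)$ is at most $l/w$.*

*(b) With probability at least $1-l(l+1)\eta$, we have $u+\eta(P-P)\subset P$.*

*Proof.* (a) Assume $\|f\|=1$. The body contains the two cones joining any level section of $f$ to a maximizer and a minimizer of $f$. So its volume is at least $w/l$ times that of the section.

(b) Put the centroid at the origin. By Minkowski's inclusion $-P\subset lP$ (see Schneider 2014), we have $P-P\subset(l+1)P$. The conclusion therefore holds whenever $u\in(1-(l+1)\eta)P$. ■

In the next two lemmas we fix a player and omit his index. A *cell* is a compact set with nonempty interior of the form

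$$A=\{y\in E: y_a-y_b\le\gamma_{ab}\text{ for all }a\ne b\}.$$

Let $w_{ab}$ be the width of $y_a-y_b$ on $A$, and put $W=\{y\in E:|y_a-y_b|\le w_{ab}\text{ for all }a\neq b\}$. The cell is *$\varepsilon$-split* if each coordinate is the largest on more than a fraction $\varepsilon$ of it.

**Lemma 3** *(a) Every cell satisfies $\min_{a\ne b}w_{ab}\le K(\operatorname{vol}A)^{1/d}$, where $K$ depends only on $k$.*

*(b) If $A$ is $\varepsilon$-split, then $(\varepsilon/d)W\subset A\subset W$. On the part of $A$ where coordinate $a$ is largest, $y_a-y_b$ has width at most $(1-\varepsilon/d)w_{ab}$.*

*(c) Let $M:E\to E$ be linear, and suppose that for no $a\ne b$ is $(My)_a-(My)_b$ a constant multiple of $y_a-y_b$. There is $\chi=\chi(\varepsilon,M)>0$ such that, on at least a fraction $\chi$ of any $\varepsilon$-split cell, the index maximizing $y$ does not maximize $My$.*

The proof is in Appendix A.

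Let $X$ be a bounded random vector in $E$, and $Z$ an independent standard Gaussian vector in $E$. For $0<\theta\le1$ define

$$\Phi(X)=\int_0^\infty I(X;X+rZ)\,r^{\theta-1}\,dr,$$

where $I$ is mutual information. We write $\Phi(X\mid\cdot)$ for the value of $\Phi$ at a conditional law of $X$.

**Lemma 4** *(a) $\Phi$ is translation invariant and is bounded on the laws supported in any fixed ball. If $\|X\|\le R$ and $\|X'-X\|\le\delta R$, then $\Phi(X')\le\Phi(X)+\omega(\delta)R^\theta$. Here $\omega$ depends only on $\theta$ and $k$, and $\omega(\delta)\to0$ as $\delta\to0$.*

*(b) Let $0<\alpha'<\beta$. For every sufficiently small $\theta$ there is $K$ with the following property. Let $X$ be the image of a uniform point of a convex body in $\mathbb R^S$ under a linear map onto $E$. Let $\hat a$ be the index of its largest coordinate, $p$ the law of $\hat a$, and $R$ the largest width of a difference $X_a-X_b$. If $\lambda(p)\ge\beta$, then*

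$$R^\theta\le K\Phi(X),\qquad \mathbb E\,\Phi(X\mid\hat a)\le(1-\theta\alpha')\Phi(X).$$

The proof is in Appendix B.

## 3 Results

We begin with the speed of learning. Let $R_{it}$ be the largest width on $P_{it}$ of the functions $u\mapsto u(a,p_{-i,t})-u(b,p_{-i,t})$, for $a,b\in S_i$. Note that $\operatorname{diam}Q_{it}\le KR_{it}$.

**Proposition 1** *For almost every $g\in G_e^{CM}$,*

$$\lim_t\frac1t\log\|p_t-\sigma\|=\lim_t\frac1t\log\max_iR_{it}=-\min_i\lambda(\sigma_i). \tag{3}$$

*If $n=2$, then also, for each $i$,*

$$\lim_t\frac1t\log\|p_{-i,t}-\sigma_{-i}\|=\lim_t\frac1t\log R_{it}=-\lambda(\sigma_i). \tag{4}$$

*Proof. Lower bounds.* Fix $i$ and a partition $\pi$ of $S_i$ with at least two blocks. Let $L_\pi\subset E_i$ consist of the vectors that are constant on blocks, so that $\dim L_\pi=|\pi|-1$. Given $\mathcal F_t$ and the coset $u_i+L_\pi$, the type $u_i$ is uniform on $Q_t^\pi=P_{it}\cap(u_i+L_\pi)$.

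All types in this set rank the actions within each block alike, and almost surely strictly. Hence $\operatorname{vol}Q^\pi_{t+1}/\operatorname{vol}Q^\pi_t$ is the conditional probability of the block $B_t$ that contains $a_{it}$. Consequently

$$\frac{\operatorname{vol}Q_0^\pi}{\operatorname{vol}Q_t^\pi}\prod_{s<t}p_{is}(B_s)$$

is a nonnegative supermartingale, and so is almost surely bounded. By Lemma 1, $\operatorname{vol}Q^\pi_t\ge e^{-tH(\pi\sigma_i)-o(t)}$. Taking the root of order $|\pi|-1$ and choosing the best $\pi$ gives

$$R_{it}\ge e^{-t\lambda(\sigma_i)-o(t)}.$$

By Lemma 2(a), the event $\|x_i(u_i,p_t)\|\le t^{-2}R_{it}$ has probability at most $Kt^{-2}$. It therefore occurs only finitely often. Since $x_i(u_i,\sigma)=0$, we have $\|x_i(u_i,p_t)\|\le K\|p_{-i,t}-\sigma_{-i}\|$. This proves the lower bounds in (3) and (4).

*Upper bounds.* For (3), let $J$ be the set of all players and write $q=p$. For (4), let $J=\{i\}$ and write $q=p_{-i}$. In both cases $x_J=(x_j)_{j\in J}$ depends on $p$ only through $q$. Its derivative in $q$ is invertible at a regular equilibrium.

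Fix a rational $\alpha>0$. Take an interior game $g_0$ with a regular completely mixed equilibrium $\sigma_0$ such that $\min_{j\in J}\lambda(\sigma_{0j})>\alpha$. Choose

$$\alpha<\alpha'<\beta<\min_{j\in J}\lambda(\sigma_{0j}),$$

and choose $\theta$ so that Lemma 4(b) applies to every player in $J$. Let $O$ be a small neighborhood of $\sigma_0$ consisting of completely mixed profiles with $\lambda(p_j)\ge\beta$ for $j\in J$. Let $V=\prod_j V_j\subset G$ be a product of balls of radius $\delta$ centered at $g_0$. The constants in the next three displays do not depend on $\delta$.

For $g\in V$, the map $x_J(g,\cdot)-x_J(g_0,\cdot)$ is $K\delta$-Lipschitz. So for small $O$ and $\delta$,

$$\|q-q'\|\le K\|x_J(g,q)-x_J(g,q')\|\qquad(g\in V;\ p,p'\in O). \tag{5}$$

Work under the uniform measure on $V$, and let $p_t^V$ be the law of $a_t$ given $\mathcal F_t$. Let $r_t$ be the analogue of $\max_{j\in J}R_{jt}$ for the bodies $P_{jt}\cap V_j$. Fix $t_0$, and let $\tau$ be the first $t\ge t_0$ at which $p_t$ or $p^V_t$ lies outside $O$.

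For $t_0\le t<\tau$ every action has positive probability, so each payoff difference takes both signs on $P_{jt}\cap V_j$. Thus $\|x_J(g,q_t)\|\le Kr_t$ for every $g\in V$ consistent with $h^t$. If also $t+1<\tau$, then (5) and the Lipschitz bound give

$$\|q_{t+1}-q_t\|\le K(r_t+r_{t+1}),\qquad r_{t+1}\le r_t+K\delta\|q_{t+1}-q_t\|.$$

For small $\delta$ it follows that $\|q_{t+1}-q_t\|\le Kr_t$. Writing $X_{jt}=x_j(u_j,p_t)$ for $j\in J$, we obtain

$$\big\|X_{j,t+1}-X_{jt}-[x_j(u_{0j},p_{t+1})-x_j(u_{0j},p_t)]\big\|\le K\delta r_t .$$

The term in square brackets is $\mathcal F_{t+1}$-measurable.

Put $\Phi_t=\sum_{j\in J}\Phi(X_{jt}\mid\mathcal F_t)$. By Lemma 4(b), $r_t^\theta\le K\Phi_t$ for $t_0\le t<\tau$. By Lemma 4(a), we can now fix $\delta$ so small that

$$\Phi_{t+1}\mathbf 1_{\{t+1<\tau\}}\le\Big(\sum_{j\in J}\Phi(X_{jt}\mid\mathcal F_{t+1})+\theta(\alpha'-\alpha)\Phi_t\Big)\mathbf 1_{\{t<\tau\}} .$$

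Types are conditionally independent, so the law of $X_{jt}$ given $\mathcal F_{t+1}$ is its law given $\mathcal F_t$ and $a_{jt}$. Lemma 4(b) then yields

$$\mathbb E\big[\Phi_{t+1}\mathbf 1_{\{t+1<\tau\}}\big]\le(1-\theta\alpha)\,\mathbb E\big[\Phi_t\mathbf 1_{\{t<\tau\}}\big].$$

By Markov's inequality and the Borel–Cantelli lemma, $\limsup t^{-1}\log r_t\le-\alpha$ almost surely on $\{\tau=\infty\}$.

Consider games $g\in G_e^{CM}\cap\operatorname{int}V$ with $\sigma(g)\in O$. By Theorem 3, almost every such game has $\tau=\infty$ for some $t_0$. By (5), $q_t$ is then within $Kr_t$ of its limit. Also, some $\eta=\eta(g)>0$ satisfies $u_j+\eta(P_{jt}-u_j)\subset P_{jt}\cap V_j$ for all $t$, so $R_{jt}\le r_t/\eta$ for $j\in J$.

Countably many sets $\operatorname{int}V\times O$ cover all the admissible pairs $(g_0,\sigma_0)$. Letting $\alpha$ range over the positive rationals completes the proof. ■

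In particular, for almost every $g\in G_e^{CM}$, the set $Q_{it}$ shrinks to $\{u_i\}$. It eventually lies in the interior of $U$, and from then on it is a translate of a cell.

We next compare the two forecasts on average.

**Proposition 2** *The following holds for almost every $g\in G_e^{CM}$. If $n=2$ and both $\sigma_1$ and $\sigma_2$ are balanced, then $\bar\Delta_t\to0$. Otherwise $\liminf_t\bar\Delta_t>0$.*

*Proof.* Let $\hat p_t$ be the $m$-law of $a_t$ given $\mathcal F_t$. By Theorem 3, $\hat p_t\to\sigma$. In each period, $\operatorname{vol}P_{it}$ is multiplied by $\hat p_{it}(a_{it})$ and $\operatorname{vol}Q_{it}$ by $\rho_{it}(a_{it})$. The logarithms of these factors have bounded second moments, because $y\log^2y$ is bounded on $(0,1]$. Lemma 1 and the strong law for martingale differences give

$$\operatorname{vol}P_{it}=e^{-tH(\sigma_i)+o(t)},\qquad \log\frac{\operatorname{vol}Q_{it}}{\operatorname{vol}P_{it}}=\sum_{s<t}\mathrm{KL}(\rho_{is}\,\|\,\hat p_{is})+o(t), \tag{6}$$

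where KL is relative entropy.

Suppose $n=2$ and $\sigma_i$ is balanced. By (4),

$$\operatorname{vol}Q_{it}\le KR_{it}^{d_i}=e^{-tH(\sigma_i)+o(t)}.$$

So the sum in (6) is $o(t)$. If this holds for both players, Pinsker's inequality gives $\bar\Delta_t\to0$.

Conversely, suppose $\bar\Delta_t\to0$ along a subsequence, and let $t$ run through it. Since $\hat p_s$ is eventually bounded away from zero, the sum in (6) is $o(t)$. The same holds with $t'=\lfloor t/2\rfloor$ in place of $t$. We draw two consequences.

First, $\operatorname{vol}Q_{it'}\le e^{-tH(\sigma_i)/2+o(t)}$. By Lemma 3(a), there are actions $a_i^*\ne b_i^*$ whose cost difference has width

$$w_i\le e^{-t\Lambda_i/2+o(t)}$$

on $Q_{it'}$.

Second, Lemma 2(b) and the Borel–Cantelli lemma show that almost surely, for all large $t$,

$$u_i+t^{-2}(P_{it}-P_{it})\subset P_{it}. \tag{7}$$

Every section of $P_{it}$ parallel to $E_i$ therefore has volume at most $t^{2d_i}\operatorname{vol}Q_{it}$. By (6), the projection of $P_{it}$ on $E_i^\perp$ has volume at least $e^{-o(t)}$. This projection lies in the unit ball. Hence every linear function $f$ that vanishes on $E_i$ satisfies

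$$\text{width of }f\text{ on }P_{it}\ \ge\ e^{-o(t)}\|f\|. \tag{8}$$

Call a period $s\in[t',t)$ *usable* if $a_s=(a_i^*)_i$ and $\rho_s$ is completely mixed. Only $o(t)$ periods before $t$ violate the second condition. Each action profile has positive limiting frequency. So there are usable periods $s=t/2+o(t)$ and $s'=t-o(t)$.

Put $f_s(u)=u(a_i^*,p_{-i,s})-u(b_i^*,p_{-i,s})$. As $\rho_s$ is completely mixed, $f_s$ takes both signs on $Q_{is}\subset Q_{it'}$. Thus $f_s(u_i)\le w_i$. As $a_i^*$ was played, $f_s\ge0$ on $P_{it}$. By (7), the width of $f_s$ on $P_{it}$ is at most $t^2w_i$. The same holds for $f_{s'}$.

The function $f_s-f_{s'}$ vanishes on $E_i$, and its norm is at least $\|p_{-i,s}-p_{-i,s'}\|/K$. So (8) gives

$$\|p_{-i,s}-p_{-i,s'}\|\le e^{-t\Lambda_i/2+o(t)}\qquad\text{for every }i. \tag{9}$$

If $n=2$, the left side equals $e^{-t\lambda(\sigma_i)/2+o(t)}$ by (4). Hence $\lambda(\sigma_i)\ge\Lambda_i$ for both players, and both strategies are balanced.

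If $n\ge3$, apply (9) to the two players with the largest $\Lambda_i$. The two inequalities together bound every coordinate of $p_s-p_{s'}$. By (3), $\min_i\lambda(\sigma_i)$ is then at least the second largest $\Lambda_i$. This is impossible, since $\min_i\lambda(\sigma_i)\le\min_i\Lambda_i$ and the $\Lambda_i$ are distinct. ■

In the balanced case the two forecasts are close in most periods. Nevertheless, there are infinitely many periods in which the inspector can nearly rule out an action.

**Proposition 3** *If $k_i\ge3$, then $\liminf_t\min_{a\in S_i}\rho_{it}(a)=0$ for almost every $g\in G_e^{CM}$.*

*Proof.* We omit the index $i$. For a coset $z$ of $E$ in $\mathbb R^S$, let $o_t(z)$ be the unique point of $z$ with $x(o_t(z),p_t)=0$. Given $\varepsilon>0$, call $(z,h^t)$ *undecided* if:

- the section $z\cap P(h^t)$ has positive volume and lies in the interior of $U$;
- each action is optimal against $p_t$ on more than a fraction $\varepsilon$ of the section.

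In that case the section is $o_t(z)$ plus an $\varepsilon$-split cell. By Lemma 3(b), it contains $o_t(z)$.

Let $z=u+E$ be the true coset. Let $\tau$ be the first $t\ge t_0$ at which $(z,h^t)$ is not undecided. If the proposition fails, we can fix $\varepsilon$ and $t_0$ so that $G'=G_e^{CM}\cap\{\tau=\infty\}$ has positive measure. We will show that

$$m(t_1<\tau<\infty)\ge m(G')/K\qquad\text{for all }t_1\ge t_0, \tag{10}$$

with $K$ independent of $t_1$. This is a contradiction, because the left side tends to zero.

*Step 1: a nearby coset.* Since $d\ge2$, there are maps $M$ as in Lemma 3(c) that have determinant one and are arbitrarily close to the identity. Extend $M$ to $\mathbb R^{S_i}$ by fixing constant vectors, and let it act on each column $u(\cdot,a_{-i})$ of a type. It then preserves Lebesgue measure, carries cosets of $E$ to cosets without changing volumes, and satisfies $x(Mu,p)=Mx(u,p)$.

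Define $\tau'$ as we defined $\tau$, along the same history, with $Mz$ in place of $z$. Put

$$Q_t'=z\cap M^{-1}P_t,\qquad \Omega_t=\frac{\operatorname{vol}(Q_t\cap Q'_t)}{\operatorname{vol}Q_t}.$$

Fix $t_1$. Almost every coset meets the boundary of each of the countably many sets $P(h^t)$ in a null set. By dominated convergence, the volumes that define undecidedness up to time $t_1$ are continuous at $M=\mathrm{id}$, and so is $\Omega_{t_1}$. By compactness, the requirement of lying in the interior of $U$ also persists for $M$ near the identity. We can therefore fix $M$ so that $\tau'>t_1$ and $\Omega_{t_1}>1/2$ on at least half of $G'$.

*Step 2: the two sections separate.* Let $\mathcal D$ be the event that the action played is, in some period, not optimal for $Mu$. By Lemma 3(c), $m(\mathcal D\mid\mathcal G_t)\ge\chi$ on $G'$ for all $t\ge t_0$. On $G'$ the sets $Q_t$ shrink to $\{u\}$, so $\mathcal D\cap G'$ is $\mathcal G_\infty$-measurable up to a null set. By Lévy's zero–one law, $\mathcal D$ occurs almost surely on $G'$.

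Thus $u$ lies outside one of the closed decreasing sets $Q'_t$, and $\Omega_t=0$ eventually. Let $T$ be the first $t\ge t_1$ with $\Omega_t\le1/2$. The $\mathcal G_T$-measurable event

$$F=\{\tau>t_1,\ \tau'>t_1,\ t_1<T<\infty\}$$

satisfies $m(F)\ge m(G')/2$.

*Step 3: one of the cosets soon ceases to be undecided.* We claim that some $N$, depending only on $\varepsilon$ and $k$, satisfies

$$m\big(\min(\tau,\tau')\le T+N\mid\mathcal G_T\big)\ge1/4\quad\text{on }F. \tag{11}$$

We may assume $\tau>T$. Let $W_t$ be the set $W$ associated with the cell $Q_t-o_t(z)$, and put $Y=Q_T\cap Q'_T$. The set $Y$ is convex and lies in a translate of $W_T$. Monotonicity of mixed volumes and Lemma 3(b) give

$$\operatorname{vol}(Y+\eta W_T)\le\operatorname{vol}Y+\big((1+\eta)^d-1\big)\operatorname{vol}W_T\le\tfrac58\operatorname{vol}Q_T$$

for a suitable $\eta=\eta(\varepsilon,k)>0$.

The widths $w_{ab}$ never increase. Before $\tau$, Lemma 3(b) shows that each is multiplied by at most $1-\varepsilon/d$ with conditional probability at least $\varepsilon$. By Markov's inequality,

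$$m\big(\tau>T+N,\ W_{T+N}\not\subset\eta W_T\mid\mathcal G_T\big)\le k^2\eta^{-1}(1-\varepsilon^2/d)^N.$$

Choose $N$ to make this at most $1/8$.

Suppose both $\tau$ and $\tau'$ exceed $T+N$. Since $Mo_t(z)=o_t(Mz)$, the point $o_{T+N}(z)$ belongs to $Q_{T+N}\cap Q'_{T+N}\subset Y$. Hence $u\in Y+W_{T+N}$. Given $\mathcal G_T$, the type $u$ is uniform on $Q_T$. So this case has conditional probability at most $5/8+1/8$, which proves (11).

*Step 4: change of measure.* Let $F'=F\cap\{\tau'\le T+N\}$. For $t_1\le t<T$ we have $\operatorname{vol}Q'_t>\frac12\operatorname{vol}Q_t$. For $t_0\le t<\tau'$ we have $\operatorname{vol}Q'_{t+1}>\varepsilon\operatorname{vol}Q'_t$. Therefore, on $F'$,

$$\operatorname{vol}Q'_{\tau'}\ge\gamma\operatorname{vol}Q_{\tau'},\qquad\gamma=\varepsilon^{N+1}/2. \tag{12}$$

Fix $z$ and opponents' types $u_{-i}$ that are never indifferent between two actions. Consider the histories $h^t$, consistent with $u_{-i}$, at which $\tau'=t>t_1$ and (12) holds. None of them extends another. Up to null sets, the types in $z$ that generate such a history form $Q_t$, and the types in $Mz$ that generate it form $MQ'_t$. For $u'\in MQ'_t$, the game $(u',u_{-i})$ has $\tau=t$.

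Sum (12) over these histories and integrate over $z$ and $u_{-i}$. Since $M$ preserves measure, we get $m(t_1<\tau<\infty)\ge\gamma\,m(F')$. Together with (11), this yields

$$m(G')/8\le m(F)/4\le(1+\gamma^{-1})\,m(t_1<\tau<\infty).$$

This is (10). ■

We can now prove the main result.

**Proposition 4** *There is an inspector $\iota^*$ for which the following statements hold.*

*(i) If $n=2$ and $k_1=k_2=2$, every inspector rejects only on a null subset of $G$. In all other cases, $\iota^*$ rejects at almost every $g\in G_e^{CM}$.*

*(ii) The inspector $\iota^*$ rejects frequently at almost every $g\in G_e^{CM}$ for which $n\ge3$ or some $\sigma_i$ is unbalanced. Among the other games in $G_e^{CM}$, every inspector rejects frequently only on a null set.*

*Proof.* Apply Theorem 2 to $m$ and $(\mathcal G_t)$. For any inspector, almost surely on $\{\sum_t C_t=\infty\}$,

$$\zeta_t=\frac{\sum_{s<t}C_s[\rho_s(D_s)-p_s(D_s)]}{\sum_{s<t}C_s}+o(1). \tag{13}$$

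If $\bar\Delta_t\to0$ and the checked periods have positive lower density, this tends to zero. With Proposition 2, this proves the last sentence of (ii).

To construct $\iota^*$, let $\Theta=\liminf\bar\Delta_t$ when that number is positive, and $\Theta=\limsup\Delta_t$ otherwise. Then $\Theta_t=\mathbb E[\Theta\mid\mathcal G_t]$ tends to $\Theta$ almost surely. Set

$$C_t=\mathbf 1\{\Delta_t\ge\Theta_t/2\},\qquad D_t=\{a\in S:\rho_t(a)>p_t(a)\}.$$

These are measurable functions of $v$ and $h^t$, so they define an inspector.

Where $\Theta>0$, she checks infinitely often, and (13) gives $\liminf\zeta_t\ge\Theta/2$. Where $\liminf\bar\Delta_t>0$, the inequality

$$\bar\Delta_t\le\frac1t\sum_{s<t}C_s+\frac\Theta2+o(1)$$

shows that her checks have lower density at least $\Theta/2$. Propositions 2 and 3 now give both assertions about $\iota^*$.

It remains to treat 2×2 games. Player $i$'s gain from choosing his first action has the form $b_i(q-\vartheta_i)$, where $q$ is the probability of the opponent's first action. The slope $b_i$ depends only on $v_i$ and is almost surely nonzero. Given $v_i$, the threshold $\vartheta_i$ is a nonconstant affine function of $c_i$.

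The history is a function of $(\operatorname{sgn}b_i,\vartheta_i)_{i=1,2}$. The law of this vector under $\phi_G$ is equivalent to Lebesgue measure on $(\{\pm1\}\times\mathbb R)^2$, and its law given $v$ is absolutely continuous. So for almost every $v$, every $\phi$-null set of histories is also null given $v$. By Theorem 2, the histories on which the test assigned to $v$ rejects form such a set. ■

## 4 Conclusions

The positive result of Turdaliev (1999) draws the test independently of the game. In 2×2 games the test may also depend on everything except the costs. In larger games with a completely mixed limit it may not, even though the inspector does not know the equilibrium in advance.

Equation (6) explains the threshold for two players. Player $i$ reveals information about his type at rate $H(\sigma_i)$. When his strategy is balanced, asymptotically all of it goes into locating the $d_i$ coordinates of the opponent's equilibrium strategy. The inspector has to learn these too, so her advantage is sublinear. When his strategy is unbalanced, a positive share of the information concerns $v_i$, which she knew from the start.

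Our results are confined to completely mixed limits. If an action is absent from the limit, its vanishing forecast probability still enters the opponents' incentives and may affect the speed of convergence. We do not determine the exponent or the inspector's power in that case.

## Appendix A

**Proof of Lemma 3** Take $\gamma_{ab}=\max_A(y_a-y_b)$, so that $w_{ab}=\gamma_{ab}+\gamma_{ba}$. Let $w=\min_{a\ne b}w_{ab}$.

(a) For each ordered pair, choose a point of $A$ at which the corresponding constraint has slack at least $w$. At the average of these points every constraint has slack at least $w/k^2$. So $A$ contains a ball of radius $w/(2k^2)$.

(b) The function $y_a-y_b$ is positive on more than a fraction $\varepsilon$ of $A$. By Lemma 2(a), $\gamma_{ab}\ge\varepsilon w_{ab}/d$. The same holds for $\gamma_{ba}$, and hence

$$(\varepsilon/d)\,w_{ab}\le\gamma_{ab}\le(1-\varepsilon/d)\,w_{ab}.$$

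All the assertions follow.

(c) Choose $a,b$ with $w_{ab}=w$. Put $\ell(y)=y_a-y_b$ and $\ell'=\ell\circ M$. For $|\eta|\le1$, let $T_\eta$ replace $y_b$ by $y_a-\eta\ell(y)$ and then subtract the mean. This linear map fixes $\ker\ell$ pointwise and has determinant $\eta$. On $W$ it changes each coordinate difference by at most $2w$, so $T_\eta W\subset3W$. By (b),

$$\kappa T_\eta A\subset A,\qquad\kappa=\varepsilon/(3d).$$

The range of $T_0$ is $\ker\ell$, so $\ell'\circ T_0\ne0$ by the assumption on $M$. By (b), $A$ contains a ball of radius $\varepsilon w/(2d)$. Thus $\ell'\circ T_0$ has width at least $w/K$ on $A$, where $K$ depends only on $\varepsilon$ and $M$. Also $|\ell'(T_{\pm\eta}y)-\ell'(T_0y)|\le K|\eta| w$ on $A$. By Lemma 2(a), there is $\eta=\eta(\varepsilon,M)>0$ such that $\ell'(T_\eta y)$ and $\ell'(T_{-\eta}y)$ have the same strict sign outside a fraction $\varepsilon/2$ of $A$.

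Consider the remaining points $y$ at which $a$ is the unique maximizing index. They make up at least a fraction $\varepsilon/2$ of $A$. For each of them, $a$ maximizes $T_\eta y$ and $b$ maximizes $T_{-\eta}y$. If the common sign is negative, $a$ does not maximize $MT_\eta y$. If it is positive, $b$ does not maximize $MT_{-\eta}y$.

One of the two signs occurs on at least a fraction $\varepsilon/4$ of $A$. Taking the image of that set under $\kappa T_\eta$ or $\kappa T_{-\eta}$ proves the claim with $\chi=\kappa^d\eta\varepsilon/4$. ■

## Appendix B

**Proof of Lemma 4** We use the Gaussian entropy bound, the chain rule and Fano's inequality (see Cover and Thomas 2006). Let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of the covariance of $X$. The Gaussian bound gives

$$I(X;X+rZ)\le\tfrac12\sum_j\log(1+s_j^2/r^2). \tag{14}$$

Integration by parts then yields

$$\Phi(X)\le\sum_j\frac1\theta\int_0^\infty\frac{s_j^2}{r^2+s_j^2}\,r^{\theta-1}dr\le\frac{1+\theta}{\theta^2}\sum_js_j^\theta. \tag{15}$$

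(a) Translation invariance is clear, and boundedness follows from (15). Since $\Phi(RX)=R^\theta\Phi(X)$, we may take $R=1$.

Consider the laws supported in the ball of radius 2. For fixed $r$, the density of $X+rZ$ at each point is weakly continuous in the law of $X$, and it lies between two fixed multiples of Gaussian densities. By dominated convergence, the entropy of $X+rZ$ is weakly continuous, and hence so is $I(X;X+rZ)$. By (14) and dominated convergence again, $\Phi$ is weakly continuous. This set of laws is compact, so $\Phi$ is uniformly continuous on it in the Wasserstein distance. This proves (a).

(b) Put $\eta=(\beta-\alpha')/2$. We first show that some $\kappa>0$, depending only on $\eta$, $k$ and $|S|$, satisfies

$$I(\hat a;X+rZ)\ge j(\beta-\eta)\qquad\text{whenever }r\le\kappa s_j. \tag{16}$$

Fix $j$. Join two actions $a,b$ if $X_a-X_b$ has width less than $s_j/k^2$, and let $\pi$ be the partition into connected components. Within a block, every difference has standard deviation less than $s_j/k$. Let $\Pi$ average the coordinates over blocks. It is an orthogonal projection of $E$ of rank $|\pi|-1$, and $X-\Pi X$ has total variance less than $s_j^2$.

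If the rank were less than $j$, some unit vector in the span of the first $j$ eigenvectors would be orthogonal to the range of $\Pi$. The variance of $X-\Pi X$ in that direction would be at least $s_j^2$, a contradiction. Hence $|\pi|-1\ge j$, and (1) gives $H(\pi p)\ge j\beta$.

Now guess the block of $\hat a$ by taking the block of the largest coordinate of $X+rZ$. An error requires $|X_a-X_b|\le r|Z_a-Z_b|$ for some $a,b$ in different blocks. For such a pair, Lemma 2(a) bounds the density of $X_a-X_b$ by $|S|k^2/s_j$. So the error probability is at most $Kr/s_j\le K\kappa$. For small $\kappa$, Fano's inequality gives $I(\hat a;X+rZ)\ge H(\pi p)-\eta$. This proves (16).

Since $\hat a$ is a function of $X$, the chain rule and (16) give

$$\Phi(X)-\mathbb E\,\Phi(X\mid\hat a)=\int_0^\infty I(\hat a;X+rZ)\,r^{\theta-1}dr\ \ge\ \frac{(\beta-\eta)\kappa^\theta}{\theta}\sum_js_j^\theta. \tag{17}$$

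By (15), the right side is at least $\theta(\beta-\eta)\kappa^\theta(1+\theta)^{-1}\Phi(X)$. For small $\theta$ this is at least $\theta\alpha'\Phi(X)$.

Finally, Lemma 2(a) implies that a difference of width $R$ has standard deviation at least $R/K$. So $R\le Ks_1$, and (17) gives $R^\theta\le K\Phi(X)$. ■

## References

BLACKWELL, D., AND DUBINS, L. (1962). "Merging of Opinions with Increasing Information," *Ann. Math. Statist.* **33**, 882–886.

COVER, T., AND THOMAS, J. (2006). *Elements of Information Theory*, 2nd ed. Hoboken: Wiley.

DAWID, A.P. (1982). "The Well-Calibrated Bayesian," *J. Amer. Statist. Assoc.* **77**, 605–613.

FOSTER, D., AND YOUNG, H.P. (2001). "On the Impossibility of Predicting the Behavior of Rational Agents," *Proc. Natl. Acad. Sci. USA* **98**, 12848–12853.

HARSANYI, J. (1973). "Oddness of the Number of Equilibrium Points: A New Proof," *Int. J. Game Theory* **2**, 235–250.

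HOCHMAN, M. (2014). "On Self-Similar Sets with Overlaps and Inverse Theorems for Entropy," *Ann. of Math.* **180**, 773–822.

HORSTEIN, M. (1963). "Sequential Transmission Using Noiseless Feedback," *IEEE Trans. Inform. Theory* **9**, 136–143.

JORDAN, J. (1991). "Bayesian Learning in Normal Form Games," *Games Econ. Behav.* **3**, 60–81.

JORDAN, J. (1992). "The Exponential Convergence of Bayesian Learning in Normal Form Games," *Games Econ. Behav.* **4**, 202–217.

JORDAN, J. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games Econ. Behav.* **5**, 368–386.

JORDAN, J. (1997). "Bayesian Learning in Games: A Non-Bayesian Perspective," in *The Dynamics of Norms* (C. Bicchieri, R. Jeffrey and B. Skyrms, Eds.), pp. 149–174. Cambridge: Cambridge Univ. Press.

KALAI, E., LEHRER, E., AND SMORODINSKY, R. (1999). "Calibrated Forecasting and Merging," *Games Econ. Behav.* **29**, 151–169.

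LEHRER, E., AND SMORODINSKY, R. (1996). "Compatible Measures and Merging," *Math. Oper. Res.* **21**, 697–706.

NACHBAR, J. (1997). "Prediction, Optimization, and Learning in Repeated Games," *Econometrica* **65**, 275–309.

PAES LEME, R., AND SCHNEIDER, J. (2018). "Contextual Search via Intrinsic Volumes," *Proc. 59th IEEE Symposium on Foundations of Computer Science*.

SCHNEIDER, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge: Cambridge Univ. Press.

SHAYEVITZ, O., AND FEDER, M. (2011). "Optimal Feedback Communication via Posterior Matching," *IEEE Trans. Inform. Theory* **57**, 1186–1222.

TURDALIEV, N. (1999). "Calibration and Bayesian Learning," Working Paper 596, Federal Reserve Bank of Minneapolis.
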